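# The optimal exponent for hypercube segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the hypercube segmentation problem we are given $m$ vertices of the $d$-dimensional cube, called customers. We have to choose $k$ vertices, called policies, maximizing the total number of agreements between the customers and their nearest policies.

Alon and Sudakov gave a randomized $(1-\epsilon)$-approximation that runs in time $e^{O(k\ln k/\epsilon^2)}md$. It samples $O(k/\epsilon^2)$ customers, derives from them a list of candidate solutions, and returns the best candidate.

We prove two results that match the exponent $k\ln k/\epsilon^2$ up to a constant factor, for all $k\ge2$ and all sufficiently small $\epsilon$, with no relation assumed between the two. The first is a reduction from gap 3SAT with $\Omega(k\ln k/\epsilon^2)$ clauses to the $(1-\epsilon)$-approximation problem with $k$ policies. It shows that the exponent is optimal for all algorithms if the Gap Exponential Time Hypothesis holds. The second is an unconditional bound: an algorithm that lists candidates, one of which is likely to be within $1-\epsilon$ of the optimum, must either read $\Omega(k\ln k/\epsilon^2)$ customers or list $e^{\Omega(k\ln k/\epsilon^2)}$ candidates.

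## 1 Introduction

A segmentation problem, in the sense of Kleinberg, Papadimitriou and Raghavan [13], asks for a small menu of policies that serves a large population well, when each customer takes the policy he likes best. One of the basic examples is the following.

THE HYPERCUBE SEGMENTATION PROBLEM: The input is an integer $k$ and a set of $m$ customers in $\{0,1\}^d$. Choose policies $P_1,\dots,P_k\in\{0,1\}^d$ maximizing

$$\sum_{c}\max_{1\le i\le k}P_i\odot c,$$

where $c$ ranges over the customers and $P\odot c$ counts the coordinates in which $P$ and $c$ agree.

The problem is NP-hard already for $k=2$ (see Feige [9] for a proof). For fixed $k$ it was approximated in [13] within $2\sqrt2-2$. Alon and Sudakov [3] obtained the ratio $1-\epsilon$ by trying all partitions of a random sample of $O(k/\epsilon^2)$ customers. Their algorithm takes time

$$e^{O(k\ln k/\epsilon^2)}\,md, \tag{1}$$

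and its deterministic version has $k^2$ in place of $k$. For fixed $\epsilon$, the bound (1) is polynomial as long as $k=O(\ln(md)/\ln\ln(md))$.

One might expect to improve (1). Dynamic programming over subsets often removes the factor $\ln k$ from a search over partitions. Moreover, even if both $k\ln k$ and $1/\epsilon^2$ are needed, it is not clear that they have to be multiplied. We show, in two senses, that the whole product is needed.

Our first result is a reduction. Call a 3CNF formula *$\gamma$-far* if every assignment violates at least a $\gamma$ fraction of its clauses. Theorem 3.1 gives, for every $\gamma>0$, a constant $c>0$ such that for **every** $k\ge2$ and **every** $\epsilon\le c$ the following holds. A $(1-\epsilon)$-approximation with $k$ policies, on instances of size polynomial in $k/\epsilon$, distinguishes satisfiable formulas with $ck\ln k/\epsilon^2$ clauses from $\gamma$-far ones. The reduction is randomized, with one-sided error, and can be made deterministic at the cost of a factor $2^{\sqrt k}$.

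The Gap Exponential Time Hypothesis (Gap-ETH) [6], [14] asserts that for some $\gamma,\delta>0$ this distinction cannot be made in time $2^{\delta n}$, where $n$ is the number of clauses. Under this hypothesis the exponent in (1) is therefore optimal. Hypotheses of this strength have recently been put in doubt by announced satisfiability algorithms (see [4]), so we stress that the reduction assumes nothing. For example, it turns a scheme with running time $2^{O_\epsilon(k)}(md)^{O(1)}$ into an algorithm for gap 3SAT with running time $2^{O(n/\ln n)}$.

Our second result, Theorem 4.1, is an unconditional lower bound for the method of [3]. Let $c$ be a small absolute constant, $k\ge2$ and $\epsilon\le c$. An algorithm that reads at most $ck\ln k/\epsilon^2$ customers must output more than $e^{ck\ln k/\epsilon^2}$ candidates if one of them is to be within $1-\epsilon$ of the optimum with probability above $1/5$.

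The closest earlier results that we know concern Euclidean $k$-means. Cohen-Addad, Karthik, Saulpic and Schwiegelshohn [5], and then Karthik and Minzer [12], exclude running time $2^{(k/\epsilon)^{1-\beta}}$ for every $\beta>0$, each under a hypothesis of exponential-time type. Such bounds do not detect logarithmic factors in the exponent. The recent paper [17] proves a statistical lower bound for $k$-means in which, as here, one center makes about $\ln k$ choices. The idea of gaining a logarithm by covering an arbitrary set with sets of logarithmic size goes back at least to Eisenstat and Angluin [7].

Our construction divides the coordinates into two halves. The second half imitates a Euclidean norm, and rewards a segment for consisting of about $1/\epsilon^2$ large groups of customers. The first half limits each group to $O(\ln k)$ elements of the underlying instance, while leaving enough freedom to encode a constant amount of information per element. The main point is to impose this limit with no error at all, since the reward is only of order $\epsilon$. This is possible in the cube because one policy can be exactly optimal for many partial assignments at once.

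Section 2 contains three tools. The reduction is in Section 3, and the bound for sampling algorithms is in Section 4, where we also note that the exponent in (1) can be attained deterministically. Section 5 has some further consequences.

## 2 Lines, coverings and conflicts

From now on the cube is $\{-1,1\}^d$. For real vectors on a finite set of coordinates, $\langle x,y\rangle$ denotes the *average* of $x_jy_j$, and $\|x\|$ the average of $|x_j|$. The symbols $x\cdot y$, $|x|_1$ and $|x|_2$ have their usual, unnormalized, meaning. Thus $P\odot c=\frac d2(1+\langle P,c\rangle)$, and the optimum lies between $md/2$ and $md$. For a set $S$ of customers, the maximum of $\sum_{c\in S}\langle P,c\rangle$ over $P$ is $\|\sum_{c\in S}c\|$.

### 2.1 A family of lines

Let $q\ge16$ be a power of 4 and let $Q=\sqrt q$. For $\mu\in\mathbf F_q$ and $\nu\in\mathbf F_Q$ consider the polynomials

$$f(z)=\nu z^{Q+1}+\mu z^Q+\mu^Qz,\qquad x=f+f^2+f^4+\dots+f^{Q/2}.$$

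On $\mathbf F_q$ the values of $f$ lie in $\mathbf F_Q$, and those of $x$ are their traces, so they lie in $\{0,1\}$. The degree of $x$ is at most $(q+Q)/2\le5q/8$. The map $(\mu,\nu)\mapsto x$ is additive and has trivial kernel, so it gives $q^{3/2}$ distinct polynomials. These are the words of the Kasami code. Polynomials of low degree with values in a subfield were used in [11] to limit the list decoding of Reed–Solomon codes.

Let $A$ and $B$ be the sets of polynomials over $\mathbf F_q$ of degree less than $q/8$ and less than $3q/4$, respectively. Put $\Delta=|A|=q^{q/8}$, so that $|B|=\Delta^6$. Let $2\le D\le\ln\Delta$. Since $\ln\Delta\le q^{3/2}$, we can fix a set $X$ of $D$ of the polynomials $x$ above. The *points* are the members of $V=X\times B$, and the *lines* are the sets

$$\ell_{a,b}=\{(x,\,b+ax):x\in X\},\qquad a\in A,\ b\in B.$$

There are $\Delta^7$ lines and at most $\Delta^7$ points. Each line has $D$ points, and each point lies on exactly $\Delta$ lines. Two points $(x,y),(x',y')$ lie on at most one line, as they determine $a=(y-y')/(x-x')$ and then $b$. Two distinct points *clash* if they have the same $x$. Any $D+1$ points include two that clash.

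Fix a pairwise independent family of $2q$ functions $h:\mathbf F_q\to\{-1,1\}$, namely the additive characters and their negatives. A *test* is a triple $(\xi,s,h)$ with $\xi\in\mathbf F_q$ and $s\in\{0,1\}$. The line $\ell_{a,b}$ *answers* this test by $h(b(\xi)+s\,a(\xi))$. The point $(x,y)$ answers $h(y(\xi))$ if $x(\xi)=s$, and answers $0$ otherwise. (For a different point-line incidence relation that can be tested at constant cost, see [10].)

**Lemma 2.1** *A point of a line answers every test either by $0$ or as the line does. For a uniformly random test, each point gives each of the answers $1,-1$ with probability $1/4$. If two points clash, then with probability at least $1/32$ the first answers $1$ and the second answers $-1$.*

**Proof.** The first two assertions follow from the definitions. If $(x,y)$ and $(x,y')$ clash, then $y(\xi)\ne y'(\xi)$ with probability at least $1/4$. Given such a $\xi$, we have $s=x(\xi)$ with probability $1/2$, and independently $h$ takes the two required values with probability $1/4$. □

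### 2.2 Covering a random set by lines

For $H\subset V$, let $\operatorname{loss}(H)$ be the least number of points of $H$ left uncovered by a family of at most $|H|/D$ lines. The next lemma is a version of the Rödl nibble [16]; see [2] for results with growing edge size. We include a proof for the parameters needed here.

**Lemma 2.2** *For every $0<\eta<1$ there is a $C\ge3$ such that if $\Delta\ge C^D$, then a uniformly random set $H\subset V$ of any prescribed size satisfies $\mathbf E\operatorname{loss}(H)\le\eta|V|$.*

**Proof.** Put $p_0=|H|/|V|$. We may assume that $p_0>\eta$. Let $\theta=\eta/10$ and $J=\lceil\theta^{-1}\ln(1/\theta)\rceil$, and for $1\le i\le J$ define

$$p_i=p_{i-1}(1-\theta/\Delta)^\Delta,\qquad \alpha_i=\theta/p_{i-1}^{D-1}.$$

Then $(1-\theta)p_{i-1}\le p_i\le e^{-\theta}p_{i-1}$. Hence $p_J\le\theta$, and $p_J$ is bounded below in terms of $\eta$. In particular $\Lambda=\max(1,\alpha_1,\dots,\alpha_J)$ is at most $e^{O_\eta(D)}$.

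Let $R_0$ contain each point independently with probability $p_0$. In round $i$, activate each line independently with probability $\alpha_i/\Delta$, *select* the active lines contained in $R_{i-1}$, and remove their points to obtain $R_i$. Selected lines are allowed to intersect.

We claim that for every $W\subset V$ the distribution of $R_i\cap W$ is within total variation distance $|W|^2\delta_i$ of that of a $p_i$-random subset of $W$, where

$$\delta_0=0,\qquad \delta_i=5D^2\Lambda^2(\delta_{i-1}+1/\Delta).$$

For the induction step, compare round $i$ with the following ideal experiment. Activate each incidence $(v,\ell)$ with $v\in W\cap\ell$ independently with probability $\alpha_i/\Delta$, and give each active incidence $D-1$ new points of its own. Declare all points, old and new, present independently with probability $p_{i-1}$. A point of $W$ survives if it is present and none of its active incidences has all its new points present. The survivors form a $p_i$-random subset of $W$.

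For lines meeting $W$ exactly once, use the same coins in the two experiments. The lines meeting $W$ more than once account for at most $|W|^2$ incidences. The probability that any of these is active in either experiment is at most $2|W|^2\Lambda/\Delta$. There are at most $|W|^2\Delta D$ pairs of lines that meet $W$ and share a point outside $W$. The probability that both lines of some such pair are active is at most $|W|^2D\Lambda^2/\Delta$.

If neither event occurs, the two configurations are isomorphic. Let $W'$ be the union of $W$ and the active lines that meet it. The second moment of the binomial distribution gives

$$\mathbf E|W'|^2\le D^2|W|^2(1+3\Lambda+\Lambda^2)\le5D^2\Lambda^2|W|^2.$$

The activations are independent of $R_{i-1}$, so the induction hypothesis applies to $W'$. Adding the three errors proves the claim.

We have $\delta_J\le e^{O_\eta(D)}/\Delta$, so for large $C$ we get $D^2\delta_J\le\theta p_J^D$. Apply the claim to single points and to lines. It gives $\mathbf E|R_J|\le2\theta|V|$, and the number $N$ of selected lines satisfies

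$$\mathbf E(DN)\le(1+\theta)|V|\sum_i\alpha_ip_{i-1}^D\le(1+\theta)|V|\frac{\theta p_0}{1-e^{-\theta}}\le(p_0+3\theta)|V|.$$

Therefore the overlap $Y=DN-|R_0\setminus R_J|\ge0$ has expectation at most $5\theta|V|$.

Obtain $H$ from $R_0$ by adding or deleting random points, so that $\mathbf E|H\triangle R_0|\le\sqrt{|V|}$. Discard selected lines until at most $|H|/D$ remain. This shows that

$$\operatorname{loss}(H)\le|R_J|+Y+2|H\triangle R_0|+D.$$

The expectation of the right side is at most $7\theta|V|+2\sqrt{|V|}+D$. Since $|V|\ge C^D$, this is at most $\eta|V|$ for large $C$. □

Given $\eta$ and a large $k$, we always take $q$ to be the largest power of 4 with $\Delta^{30}\le k$, and $D=\lfloor\ln\Delta/\ln C\rfloor$. Then Lemma 2.2 applies, and

$$\Omega_\eta(\ln k)\le D\le\ln k,\qquad |V|\le\Delta^7\le k^{1/4}. \tag{2}$$

### 2.3 Passing to the cube

Fix rational constants $r\ge1$ and $0<\kappa,\eta<1$. Let $E$ be a set of $n\ge k$ *elements*. Suppose that each $e\in E$ has a vector $\sigma_e\in\{0,1,-1\}^\Omega$ and a vector $\phi_e\in\mathbf Z^U$ with $|\phi_e|_1\le r$.

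Two elements $e,e'$ *conflict* if $\sigma_e(\omega)\sigma_{e'}(\omega)=-1$ for at least a $\kappa$ fraction of $\omega\in\Omega$. A set of elements is *free* if no two of them conflict. It is *consistent* if no two of them have opposite signs at any $\omega$. Put

$$\Phi(S)=\Big|\sum_{e\in S}\phi_e\Big|_2 .$$

We shall represent each element by $n^2$ customers, its *copies*. For a family $\mathcal P=(P_1,\dots,P_k)$ of policies, the *gain* $g_e(\mathcal P)$ is the average of $\max_i\langle P_i,c\rangle$ over the copies $c$ of $e$, minus $\|\sigma_e\|/2$.

**Lemma 2.3** *There is a constant $\lambda=\lambda(r,\kappa,\eta)\in(0,1/8]$ for which distinct copies with the following properties can be constructed in polynomial time.*

*(i) For any disjoint consistent sets $S_1,\dots,S_k$ there is a family $\mathcal P$ with*

$$\sum_{e\in\bigcup S_i}g_e(\mathcal P)\ge\lambda(1-\eta)\sum_i\Phi(S_i)-2.$$

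*(ii) For any family $\mathcal P$ and any $W\subset E$ there are disjoint free sets $S_1,\dots,S_k\subset W$ with*

$$\sum_{e\in W}g_e(\mathcal P)\le\lambda(1+\eta)\sum_i\Phi(S_i)-2\lambda r\Big|W\setminus\bigcup_iS_i\Big|+2.$$

**Proof.** Let $\zeta\in\mathbf Z^U$ be a random vector each of whose entries is a sum of $L$ uniform signs, the $L|U|$ signs being $L$-wise independent. For fixed $L$ there are explicit uniform sample spaces of polynomial size for $\zeta$ [1]. If $L=L(\eta)$ is large enough, then every real vector $\phi$ satisfies

$$(1-\eta)|\phi|_2\le\frac{\mathbf E|\zeta\cdot\phi|}{\sqrt{2L/\pi}}\le(1+\eta)|\phi|_2. \tag{3}$$

Indeed, take any sequence of unit vectors $\phi$ and such sample spaces with $L\to\infty$. Each fixed moment of $\zeta\cdot\phi/\sqrt L$ is eventually that of a sum of independent signs with coefficients at most $L^{-1/2}$ in absolute value, and so tends to the normal moment. The variables therefore converge in distribution to a standard normal. As their second moments are bounded, their first absolute moments converge as well.

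Put $w=\kappa/(4rL)$ and $\lambda=\frac w2\sqrt{2L/\pi}\le\kappa/(8r)$. Define a real vector $y_e$ with two halves, made equally long by repeating coordinates. The first half is $\sigma_e$. The second lists the numbers $w\,\zeta\cdot\phi_e$, which lie in $[-1/4,1/4]$. By (3), for every set $S$,

$$\Big\|\sum_{e\in S}y_e\Big\|=\frac12\Big\|\sum_{e\in S}\sigma_e\Big\|+\lambda(1\pm\eta)\Phi(S). \tag{4}$$

Next we round. Number all the copies $1,\dots,n^3$, and take a prime $p$ between $n^3$ and $2n^3$. Replace each coordinate $j$ by the coordinates $(j,a,b)$ with $a,b\in\mathbf Z_p$. If copy number $i$ belongs to $e$, its entry there is $1$ when $(ai+b)\bmod p<p(1+y_e(j))/2$, and is $-1$ otherwise.

For fixed $j$ the entries of different copies are pairwise independent, and their means are within $2/p$ of the corresponding $y_e(j)$. Looking at the second half shows that the copies are distinct. Also, the sum of any $s$ copies differs in norm from the corresponding sum of vectors $y_e$ by at most $\sqrt s+2s/p$. For $k$ disjoint sets of copies the total difference, divided by $n^2$, is thus at most

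$$\sqrt{kn^3}/n^2+2n/p\le2. \tag{5}$$

For a consistent set $S$ we have $\|\sum_S\sigma_e\|=\sum_S\|\sigma_e\|$. Part (i) follows from (4) and (5) by taking $P_i$ to be the best policy for the copies of $S_i$.

For (ii), assign each copy of an element of $W$ to its best policy. This gives a fractional partition $(\theta_{ei})$ of $W$. The function $\sum_i\|\sum_e\theta_{ei}y_e\|$ is convex, so it is maximized at a genuine partition $W_1,\dots,W_k$. By (5),

$$\sum_{e\in W}g_e(\mathcal P)\le\sum_i\Big(\Big\|\sum_{e\in W_i}y_e\Big\|-\frac12\sum_{e\in W_i}\|\sigma_e\|\Big)+2.$$

Let $z_i\in\{-1,1\}^\Omega$ be a vector of signs of $\sum_{W_i}\sigma_e$. Let $S_i$ consist of those $e\in W_i$ for which $\sigma_e(\omega)z_i(\omega)=-1$ on less than a $\kappa/2$ fraction of $\Omega$. This set is free, and

$$\Big\|\sum_{W_i}\sigma_e\Big\|=\sum_{W_i}\langle z_i,\sigma_e\rangle\le\sum_{W_i}\|\sigma_e\|-\kappa|W_i\setminus S_i|.$$

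Moreover $\Phi(W_i)\le\Phi(S_i)+r|W_i\setminus S_i|$. Since $\kappa/2\ge4\lambda r$, part (ii) now follows from (4). □

If an instance consists of the copies of a set $W$ of elements, the value of $\mathcal P$ is

$$\frac{md}2\Big(1+\frac1{|W|}\sum_{e\in W}\big(\|\sigma_e\|/2+g_e(\mathcal P)\big)\Big). \tag{6}$$

All values are at most $md$. Hence a difference of more than $2\epsilon|W|$ in total gain makes the ratio of the values smaller than $1-\epsilon$.

## 3 The reduction from satisfiability

Fix $\gamma>0$. Constants in this section may depend on $\gamma$, but not on $k$ or $\epsilon$. Let $F$ be a 3CNF formula. We may enlarge $F$ by taking disjoint copies, as this preserves both being satisfiable and being $\gamma$-far.

### 3.1 The construction

We first pass, in a standard way, to a covering problem. By the linear-size reductions of [15] and [8] we may assume, after decreasing $\gamma$ by a constant factor, that each clause has three distinct variables and each variable occurs exactly five times.

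For each occurrence of a variable $z$ in a clause $K$ take two elements $(K,z,0)$ and $(K,z,1)$. Add one private element for each variable and three for each clause. Let $E$ be the resulting set, and let $n=|E|$. Define subsets of $E$, called *items*, as follows.

- For a variable $z$ and a bit $b$, take the private element of $z$ and the five elements $(K,z,b)$.
- For a clause $K$ and an assignment $a$ to its variables that satisfies it, take the private elements of $K$ and the three elements $(K,z,1-a(z))$.

Every item has 6 elements, and every element lies in at least one and at most 7 items. A satisfying assignment gives a partition of $E$ into $n/6$ items.

Conversely, suppose $n/6$ items leave at most $\beta n$ elements uncovered. Then all but at most $2\beta n$ elements are covered exactly once. Give each variable the value of its chosen item, when this is unique, and an arbitrary value otherwise. A clause is satisfied if its nine elements and the private elements of its variables are all covered exactly once. So at most $10\beta n$ clauses are violated. Thus there is a constant $0<\beta<1$ such that

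$$\text{if $F$ is $\gamma$-far, any $n/6$ items cover at most $(1-\beta)n$ elements.} \tag{7}$$

Put $\eta=\beta^2/2000$. Until Subsection 3.4 we assume that $k\ge k_0$, where $k_0$ is a large constant, and take $V,D,\Delta$ as in (2). By enlarging $F$ we ensure that

$$n\ge6Dk/\eta. \tag{8}$$

Put $R=(40|V|)^3$ and $Z=\sqrt{6Dkn}$. Since $\Delta^{30}\le k$, we can choose $k_0$ so that $R\Delta^7\le\eta k/2$ and $D\ge84/\beta^2$.

**Blocks.** Start with the bipartite incidence graph of elements and items. We merge items into *blocks*, one block at a time. A block starts as one unused item. It repeatedly absorbs an unused item at distance more than 6 from it in the current graph, until it has $|V|$ items and is *full*. At any time, at most $R$ blocks and items lie within distance 6 of a given one. So when the process stops, at most $R+|V|\le2R$ items lie outside full blocks. Each item that is still unused becomes a block by itself.

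Merging two vertices at distance more than 6 creates no new cycle of length at most 6. Hence the items of a block are disjoint, and the final incidence graph has the following property.

$(*)$ *In a cycle of length 4 or 6, the two elements next to any block lie in the same item of that block.*

**Labels and addresses.** Greedily give each block a *label* in $\{1,\dots,R\}$, so that distinct blocks at distance at most 6 have distinct labels. An item inherits the label of its block. Number the items within each block, and choose one uniformly random bijection from $\{1,\dots,|V|\}$ to $V$. This gives every item an *address* in $V$, and items of the same block have distinct addresses.

**Vectors.** Let $U$ be the set of blocks, and let $\phi_e\in\{0,1\}^U$ indicate the blocks containing $e$. Regarding a block as a set of elements, we have

$$\Phi(S)^2=\sum_{u\in U}|S\cap u|^2. \tag{9}$$

Let $\Omega$ be a uniform sample space of 14-wise independent tests $\omega=(\omega_1,\dots,\omega_R)$. The usual construction by polynomials of degree at most 13 has size $k^{O(1)}$. An item with label $j$ answers $\omega$ as its address answers $\omega_j$. If all items containing $e$ give the same answer, let $\sigma_e(\omega)$ be that answer. Otherwise let $\sigma_e(\omega)=0$. Put $\kappa=32^{-14}$. These vectors have two properties.

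(A) *For a label $j$ and a line $\ell$, the union of all items with label $j$ and address in $\ell$ is consistent.*

Indeed, by Lemma 2.1, each nonzero $\sigma_e(\omega)$ in this union equals the answer of $\ell$ to $\omega_j$.

(B) *Suppose that whenever an item containing $e$ and an item containing $e'$ have the same label, their addresses clash. Then $e$ and $e'$ conflict.*

To see this, note that the items containing one element have distinct labels. We want all items containing $e$ to answer $1$, and all items containing $e'$ to answer $-1$. This puts one condition on each of at most 14 independent tests. By Lemma 2.1, each condition has probability at least $1/32$.

The instance consists of the copies of all elements, as given by Lemma 2.3 with $r=7$.

### 3.2 Satisfiable formulas

Fix a partition of $E$ into $n/6$ items, and call these items chosen. In each full block, the addresses of the chosen items form a uniformly random subset of $V$ of a given size. There are at most $7n/6$ items in all. By Lemma 2.2 and Markov's inequality, with probability at least $2/3$ the losses of these subsets add up to at most $4\eta n$. Assume that this happens.

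Since $2R\le\eta n$, we obtain at most $n/(6D)$ pairs $(u,\ell)$, each a block and a line, that cover all but $5\eta n$ of the chosen items. Assign each covered chosen item to one pair covering it. The union of the items assigned to $(u,\ell)$ is a *piece*, and its *type* is the label of $u$ together with $\ell$. The pieces are disjoint and contain at least $(1-30\eta)n$ elements. There are at most $\eta k/2$ types.

Put $t=\lceil n/(6Dk(1-\eta))\rceil$. By (8), $t\le(1+3\eta)n/(6Dk)$. Bundle the pieces of each type into as few sets of at most $t$ pieces as possible. This gives at most $(1-\eta)k+\eta k/2$ sets, and they are consistent by (A). The pieces in such a set $S$ lie in different blocks. So (9) and the Cauchy–Schwarz inequality give $\Phi(S)\ge|S|/\sqrt t$.

Each remaining element lies in some item, whose address lies on some line. By (A), the remaining elements fit into at most $\eta k/2$ further consistent sets. Altogether we have a partition of *all* of $E$ into at most $k$ consistent sets, with

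$$\sum_i\Phi(S_i)\ge(1-30\eta)n/\sqrt t\ge(1-32\eta)Z.$$

By Lemma 2.3(i), some family of policies has total gain at least

$$\lambda(1-33\eta)Z-2. \tag{10}$$

### 3.3 Formulas that are far from satisfiable

Here the addresses may come from any bijection. Let $S$ be a free set. For a block $u$, call $S\cap u$ a *group* if it meets at least two items of $u$.

*A group meets at most $D$ items of its block.* Otherwise it contains elements $e,e'$ from two items of $u$ whose addresses clash. A block containing $e$ and a block containing $e'$ are at distance at most 4, so they have the same label only if they coincide. By $(*)$, the only block containing both elements is $u$. Hence $e$ and $e'$ conflict by (B), a contradiction.

*Groups in different blocks are disjoint.* Suppose that $e$ lies in the groups $S\cap u$ and $S\cap u'$. Choose $e'\in S\cap u$ outside the item of $u$ containing $e$, and similarly $e''\in S\cap u'$. By $(*)$ for cycles of length 4, we have $e'\notin u'$ and $e''\notin u$. By $(*)$ for cycles of length 6, no other block contains both $e'$ and $e''$. The blocks containing $e'$ are within distance 6 of those containing $e''$, so they have no label in common. Again (B) gives a conflict.

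An intersection $S\cap u$ that is not a group has at most 6 elements, and $\sum_u|S\cap u|\le7|S|$. Therefore, for disjoint free sets $S_1,\dots,S_k$,

$$\sum_i\Phi(S_i)^2\le\sum_G|G|^2+42n,$$

where $G$ ranges over the groups of all the $S_i$. These groups are pairwise disjoint and have size at most $6D$.

Call a group large if its size is at least $(1-\beta/3)6D$. The large groups can be covered by at most

$$\frac{n}{6(1-\beta/3)}\le\Big(1+\frac\beta2\Big)\frac n6$$

items. If $F$ is $\gamma$-far, then (7) shows that they contain at most $(1-\beta/2)n$ elements. It follows that $\sum_G|G|^2\le(1-\beta^2/6)6Dn$. Using $D\ge84/\beta^2$ and the Cauchy–Schwarz inequality,

$$\sum_i\Phi(S_i)\le\sqrt{k(1-\beta^2/12)6Dn}\le(1-\beta^2/24)Z.$$

By Lemma 2.3(ii), every family of policies has total gain at most

$$\lambda(1-82\eta)Z+2. \tag{11}$$

If $k_0$ is large, the difference between (10) and (11), divided by $n$, is at least

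$$\lambda\eta Z/n=\Omega\big(\sqrt{k\ln k/n}\big). \tag{12}$$

### 3.4 Few segments, and the conclusion

For $2\le k<k_0$ we use the reduction to MAX CUT in graphs of bounded degree [15]. It turns $F$ into a graph with $N$ vertices and degrees bounded by a constant $r$, where $N$ is proportional to the number of clauses. It also gives a number $Y=\Theta(N)$. The maximum cut has at least $Y$ edges if $F$ is satisfiable, and at most $(1-\beta')Y$ edges if $F$ is $\gamma$-far, where $\beta'>0$ is a constant.

Orient the edges and give each vertex its signed incidence vector as $\phi$. Then $\Phi(S)^2$ is the number of edges leaving $S$. The vertices form class number 1 of the elements. Add $k-2$ further classes of $N$ elements each, all with $\phi=0$. Take $\Omega=\{-1,1\}^{k-1}$, put $\sigma_e(\omega)=\omega_j$ for $e$ in class $j$, and apply Lemma 2.3 with $\kappa=1/2$ and $\eta=\beta'/10$. Both the free sets and the consistent sets are exactly the subsets of single classes.

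If $F$ is satisfiable, use the two sides of a maximum cut and the $k-2$ other classes. This gives total gain at least $2\lambda(1-\eta)\sqrt Y-2$.

Suppose that $F$ is $\gamma$-far, and consider the sets in Lemma 2.3(ii) with $W=E$. If at least three of them contain vertices, then a whole class is omitted. Since $\sum_i\Phi(S_i)\le rN$, the total gain is then at most 2. Otherwise, extend the at most two sets of vertices to a cut. Each added vertex changes $\Phi$ by at most $r$, which the penalty for omitting it covers. So the total gain is at most $2\lambda(1+\eta)\sqrt{(1-\beta')Y}+2$.

After enlarging $F$ to at least a suitable constant size, the difference between the two cases is $\Omega(\sqrt N)$. As $k$ is bounded, the difference per element is again $\Omega(\sqrt{k\ln k/n})$, where $n=(k-1)N$.

Finally, let $k\ge2$ be arbitrary, let $\epsilon\le c<1$, and let $F$ have at most $ck\ln k/\epsilon^2$ clauses. If we enlarge $F$ no more than necessary, then $n=O(ck\ln k/\epsilon^2+k\ln k)=O(ck\ln k/\epsilon^2)$. For a small enough constant $c$, the difference (12) exceeds $2\epsilon$. In view of (6), we have proved the following.

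**Theorem 3.1** *For every $\gamma>0$ there are a constant $c>0$ and a randomized algorithm with the following properties. Its input is an integer $k\ge2$, a number $0<\epsilon\le c$, and a 3CNF formula $F$ with at most $ck\ln k/\epsilon^2$ clauses. In time polynomial in $k/\epsilon$ it outputs a number $T$ and an instance of hypercube segmentation with $k$ policies, such that:*

*(i) if $F$ is satisfiable, the optimum is at least $T$ with probability at least $2/3$;*

*(ii) if $F$ is $\gamma$-far, the optimum is always less than $(1-\epsilon)T$.*

*The only random choice is a permutation of at most $k^{1/4}$ objects.*

There are at most $2^{\sqrt k}$ such permutations, and we can try them all. Given a large formula and one of the parameters $k,\epsilon$, we can choose the other so that $ck\ln k/\epsilon^2$ is at least the number of clauses and at most twice that number. This gives the next statement.

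**Corollary 3.2** *Assume Gap-ETH. Then there are absolute constants $\delta,\epsilon_0>0$ such that no $(1-\epsilon)$-approximation algorithm for hypercube segmentation runs in time $e^{\delta k\ln k/\epsilon^2}(md)^{O(1)}$. This remains true if $k$ is restricted to any one value $k\ge2$, or if $\epsilon$ is restricted to any one value $\epsilon\le\epsilon_0$.*

## 4 Sampling algorithms

### 4.1 The number of candidates

A *listing algorithm* knows $m,d,k,\epsilon$. It reads some customers of its choice, adaptively and possibly at random, and outputs a list of families of $k$ policies. Its running time is unrestricted. It *succeeds* if some family in the list has value at least $1-\epsilon$ times the optimum. The algorithm of [3] reads $O(k/\epsilon^2)$ customers, lists $e^{O(k\ln k/\epsilon^2)}$ families and, with suitable constants, succeeds with probability at least $0.9$.

**Theorem 4.1** *There is an absolute constant $c>0$ such that for all $k\ge2$ and $0<\epsilon\le c$ there is a distribution on instances of size polynomial in $k/\epsilon$ with the following property. Every listing algorithm that reads at most $N=ck\ln k/\epsilon^2$ customers and lists at most $e^N$ families succeeds with probability at most $1/5$.*

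**Proof.** Let $\eta$ be a small absolute constant, and let $k_0$ be large in terms of $\eta$. For $k\ge k_0$ take $V$ and $D$ as in (2). For $k<k_0$ let $D=1$, and let $V$ be a single point that answers $0$ to every test.

The *real* elements are the pairs $(v,u)\in V\times U$, where $U$ is an auxiliary set. The vector $\sigma_{(v,u)}$ lists the answers of $v$ to all tests, and $\phi_{(v,u)}$ is the unit vector of $u$. Each real element also has a *blank* partner, with $\sigma=0$ and $\phi=0$. Apply Lemma 2.3 with $r=1$ and $\kappa=1/32$.

Let $n=|V||U|$ and $Z=\lambda\sqrt{Dkn}$. For small $\epsilon$ we can choose $|U|$ divisible by 400 so that

$$n=\Theta(Dk/\epsilon^2),\qquad Z>20\epsilon n,\qquad n\ge Dk/\eta,\qquad Z\ge2/\eta.$$

Let $H$ contain each real element independently with probability $1/2$. The instance consists of the copies of the members of $H$, and of the blank partners of the other real elements. The copies of a blank occupy the positions of those of its partner.

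We first bound the optimum from below. Suppose $k\ge k_0$. With probability at least $0.9$, the size of $H$ is within $\eta n$ of $n/2$, and the losses of the sets $\{v:(v,u)\in H\}$ add up to at most $20\eta n$. Form at most $|H|/D$ pieces as in Subsection 3.2, the type of a piece now being just its line. Bundle them $t=\lceil|H|/(Dk(1-\eta))\rceil$ at a time. Put the other members of $H$ into at most $\Delta^7$ consistent sets, and the blanks anywhere. The result is a partition into at most $k$ consistent sets with

$$\sum_i\Phi(S_i)\ge(|H|-20\eta n)/\sqrt t\ge(1-O(\eta))\sqrt{Dkn/2}.$$

For $k<k_0$ the last bound follows by splitting $H$ into $k$ nearly equal parts. By Lemma 2.3(i), if $\eta$ is small, then with probability at least $0.9$ the optimal total gain is at least $0.7Z$.

Now fix a family $\mathcal P$ independently of $H$. A free set $S$ has at most $D$ real elements with any given $u$, so $\Phi(S)^2\le D|S|$. Put $a_e=\max(g_e(\mathcal P),0)$. Given a set $W$ of real elements, apply Lemma 2.3(ii) to those of its members that have positive gain. With the Cauchy–Schwarz inequality this yields

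$$\sum_{e\in W}a_e\le(1+\eta)Z\sqrt{|W|/n}+\eta Z.$$

Thus the $n/400$ largest numbers $a_e$ add up to at most $0.06Z$. Each of the others is at most $24Z/n$, and their sum is at most $1.02Z$. By Hoeffding's inequality, the part of this sum that comes from $H$ exceeds $0.53Z$ with probability at most $e^{-\Omega(n)}$. Any set of blanks has total gain at most $2\le0.01Z$, again by Lemma 2.3(ii). So the total gain of $\mathcal P$ exceeds $0.6Z$ with probability at most $e^{-\Omega(n)}$.

By averaging, we may assume that the algorithm is deterministic. Each position in the input holds one of two known vectors, so at most $2^N$ lists are possible. Together they contain at most $(2e)^N$ families. Since $0.1Z>2\epsilon n$, the probability of success is at most $0.1+(2e)^Ne^{-\Omega(n)}$. As $n=\Theta(k\ln k/\epsilon^2)$, this is at most $1/5$ for small $c$. □

### 4.2 A deterministic algorithm

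The analysis of [3] can be carried out with second moments alone, which gives a deterministic algorithm with the exponent of (1). Put $l=\lceil8k/\epsilon^2\rceil$. If $m\le l$, try all partitions of the customers. Otherwise add zero vectors until the number of customers is a prime $p\le2m$. For each $a,b\in\mathbf Z_p$ take the sample with indices $aj+b$, where $1\le j\le l$. Try all $k^l$ partitions of this sample, and evaluate the majority policies of the parts.

Let $S_1,\dots,S_k$ be an optimal partition, and let $s_i=\frac1m\sum_{c\in S_i}c$. Let $\hat s_i$ be $p/(ml)$ times the sum of the sampled members of $S_i$. For random $a,b$ the sample is pairwise independent. So $\hat s_i$ has mean $s_i$, and each of its coordinates has variance at most $2|S_i|/(ml)$.

If $P_i$ is a vector of signs of $\hat s_i$, then $\|s_i\|-\langle P_i,s_i\rangle\le2\|\hat s_i-s_i\|$. The expected loss in the objective is therefore at most

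$$md\sum_i\sqrt{2|S_i|/(ml)}\le md\sqrt{2k/l}\le\epsilon md/2.$$

Some pair $a,b$ does at least as well as the average.

**Proposition 4.2** *Hypercube segmentation has a deterministic $(1-\epsilon)$-approximation algorithm with running time $e^{O(k\ln k/\epsilon^2)}(md)^{O(1)}$.*

## 5 Concluding remarks

By repeating coordinates, the instances of Theorem 3.1 can be padded to size $e^{\delta k\ln k}$, for any fixed $\epsilon,\delta>0$ and large $k$. Hence, assuming Gap-ETH, the range $k=O(\ln(md)/\ln\ln(md))$ in which [3] gives a polynomial time approximation scheme cannot be enlarged by any factor tending to infinity.

The sum of the Hamming distances from the customers to their nearest policies is $md$ minus our objective, and its minimum is at most $md/2$. A $(1+\epsilon)$-approximation for this sum is therefore a $(1-\epsilon)$-approximation for segmentation. So Corollary 3.2 and Theorem 4.1 hold for the $k$-median problem in Hamming space as well.

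Theorem 3.1 also applies to the dense catalog segmentation problem of [13] and [3]. Regard a customer as liking $d$ of the $2d$ pairs (coordinate, sign), and ask for $k$ catalogs of size $d$. For any segment the majority signs form a best catalog, so the two optima coincide.

The reduction has a partial converse. For a fixed sample, deciding whether some partition of it reaches a given value is a circuit satisfiability problem with $O(k\ln k/\epsilon^2)$ inputs. Approximate segmentation thus lies between gap 3SAT and circuit satisfiability, with the same number of variables up to a constant factor.

Our proof uses the equality $\|\sum\sigma_e\|=\sum\|\sigma_e\|$ for consistent sets, which makes the limit on the size of a group cost nothing. In a Euclidean norm such an equality holds only for parallel vectors. The argument therefore does not determine the joint dependence on $k$ and $\epsilon$ for Euclidean clustering.
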